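# The Exact Sample Complexity of Auditing Rényi Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many runs of a mechanism are needed to audit Rényi differential privacy (RDP) against a class of Donsker–Varadhan (DV) critics. For critics bounded by $M$ and Lipschitz in $d$ parameters, Kim, Varshney and Alabi obtain accuracy $\varepsilon$ at a fixed order $\alpha$ from $\tilde O(e^{4\alpha M}d/\varepsilon^2)$ runs. They also show that estimating the whole DV objective takes $\Omega(d/\varepsilon^2)$ runs. We prove that auditing is polynomially cheaper. An auditor that averages two critics certifies a valid RDP lower bound, at most $\varepsilon$ below the best value in the class, from $\tilde O\big(e^{2\alpha M}(\alpha d/\varepsilon+1/\varepsilon^2)\big)$ runs. The class need not be convex or contain the log-likelihood ratio. Our upper and lower bounds agree up to universal constants in every parameter, logarithms included. We also determine, to the same precision, the cost of estimating the class-restricted divergence.

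## 1 Introduction

Private learning algorithms such as DP-SGD are usually accounted for in the Rényi form of differential privacy [1, 2, 3]. An audit checks such a claim by running the algorithm on two neighboring datasets and bounding the Rényi divergence of the outputs from below. Each observation costs a training run, so we ask: *how many runs does it take to certify all of the leakage that a given class of critics can detect?*

Kim, Varshney and Alabi [4] consider critics bounded by $M$ and $L$-Lipschitz in a parameter from a ball of radius $K$ in $\mathbb R^d$. Their main theorem is a confidence interval for the class-restricted divergence. On the RDP scale, its radius has order
$$
\frac{\alpha}{\alpha-1}\,e^{2\alpha M}\sqrt{\frac{d\log(K\sqrt n)+\log(1/\delta)}{n}}. \tag{1}
$$
They pair it with an $\Omega(d/\varepsilon^2)$ lower bound for constant $\alpha,M,K,L$.

**The gap between estimation and auditing.** That lower bound applies to estimating the DV objective at every critic simultaneously. An audit reports one number. Moreover, this number must stay below the *true* divergence, but it may exceed the class-restricted one. The cost of auditing is therefore not settled by [4]. Neither is the correct dependence on $\alpha$, $M$ and the logarithmic factor.

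**Our approach: averaging two critics.** After a calibration step, the DV objective can be replaced by a difference of two expectations. In the variable $e^{(\alpha-1/2)T}$, where $T$ is the critic, both terms are strictly concave. If two critics are far apart, their values are hard to compare, but their midpoint gains enough from concavity to pay for that uncertainty. We certify the midpoint on fresh samples.

**We prove the following.**

(i) We give an auditor whose error is $\tilde O(d/n)+O(1/\sqrt n)$ for fixed $\alpha,M,\delta$, in place of $\tilde O(\sqrt{d/n})$. The second term shrinks when the leakage is small (Theorem 3.2 and Corollary 3.3).

(ii) For the estimator of [4] itself, we replace $e^{2\alpha M}$ in (1) by $e^{\alpha M}$, remove the singularity at $\alpha=1$, and remove $n$ from the logarithm (Theorem 3.4).

(iii) We prove matching lower bounds for both tasks (Theorem 3.5). This determines both sample complexities up to universal constants (Theorem 3.1).

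### 1.1 Related Work

Many audits turn a membership attack into a bound on approximate or $f$-differential privacy [5, 6]. Koskela [7] gives a recent distribution-free method based on sample splitting. For RDP, Kutta, Askin and Dunsche [8] give large-sample lower bounds. Kong et al. [9] train a DV critic and evaluate it on held-out runs, observing that validity then does not depend on the size of the class. We use the same device. Our concern is how much leakage the trained critic misses. Sreekumar and Kato [10] prove $n^{-1/2}$ deviation bounds for neural Rényi estimators under an entropy condition and apply them to auditing. Thus the removal of $\log n$ in (ii) has a precedent, and the new part of (ii) is the sharp dependence on all parameters.

The variational formula we use is due to Birrell et al. [11]. Our linearized objective is the $f$-divergence bound of Nguyen, Wainwright and Jordan [12]. Recovering the logarithmic form by optimizing a scale is studied in [13].

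The advantage of averaging over selection is well known in statistical aggregation. Our selection rule adapts Audibert's star algorithm [14], greedy $Q$-aggregation [15] and midpoint estimators [16, 17]. Its analysis follows the offset method [17, 18], with a second-order exponential inequality of the kind used in [19]. These works concern averages of a loss, and the DV objective is not such an average. We add a calibration step and a pointwise curvature inequality (Lemma A.3), which together give the sharp factor $\alpha e^{2\alpha M}$.

Our lower bounds use the standard two-point and mixture methods [20]. They hide the signal in a rare event, as McAllester and Stratos [21] do for the KL divergence. Liang [22] compares estimating a supremum with uniform estimation for integral probability metrics.

## 2 Preliminaries and Background

Throughout, $\alpha>1$, which is the range in which RDP is defined, and $0<\delta\le1/4$. We put
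$$\Lambda=e^{2\alpha M}.$$
We write $\nu f=\int f\,d\nu$ and use hats for empirical measures. The letters $C,c$ denote positive universal constants that may change between occurrences. The symbol $\asymp$ means equality up to such constants.

### 2.1 Rényi Divergence and Its Variational Form

Let $P,Q$ be the output laws of a mechanism on two neighboring datasets, possibly after post-processing. Set $D_\alpha=D_\alpha(Q\|P)=\frac1{\alpha-1}\log P[(dQ/dP)^\alpha]$, with $D_\alpha=\infty$ if $Q\not\ll P$. An $(\alpha,\rho)$-RDP mechanism has $D_\alpha\le\rho$ for every such pair.

For a bounded measurable critic $T$, the DV objective on the RDP scale is
$$
W(T)=\frac{\alpha}{\alpha-1}\log Qe^{(\alpha-1)T}-\log Pe^{\alpha T}.
$$
Adding a constant to $T$ does not change $W(T)$, and $|W(T)-W(T')|\le2\alpha\|T-T'\|_\infty$. Hölder's inequality gives $W(T)\le D_\alpha$, with equality when $dQ/dP\propto e^T$.

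**Assumption 2.1** (as in [4]). The set $\Theta\subset\mathbb R^d$ lies in the Euclidean ball of radius $K$. For all $\theta,\theta'\in\Theta$, we have $\|T_\theta\|_\infty\le M$ and $\|T_\theta-T_{\theta'}\|_\infty\le L\|\theta-\theta'\|$.

The class-restricted divergence is $D^\Theta_\alpha=\sup_\theta W(T_\theta)$. In the notation of [4], $W=\alpha V$ and $D_\alpha^\Theta=\alpha R_\alpha^\Theta$.

### 2.2 Auditing and Statistical Estimation

A procedure knows the critic class and receives independent i.i.d. samples from $Q$ and from $P$.

**Definition 2.2.** A procedure with output $\widehat D$ is an *$(\varepsilon,\delta)$-auditor* if, for all $P,Q$,
$$\Pr\big[D_\alpha^\Theta-\varepsilon\le\widehat D\le D_\alpha\big]\ge1-\delta.$$
It is an *$(\varepsilon,\delta)$-estimator* if $\Pr[|\widehat D-D_\alpha^\Theta|\le\varepsilon]\ge1-\delta$ for all $P,Q$.

Let $n_{\rm aud}$ be the least number of samples per distribution with which every class satisfying Assumption 2.1 has an $(\varepsilon,\delta)$-auditor. Define $n_{\rm est}$ in the same way for estimators.

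An auditor rejects a claimed level $\rho$ when $\widehat D>\rho$, and this test has Type-I error at most $\delta$. The audit in [4] reports the lower end of a confidence interval for $D^\Theta_\alpha$, so it is an auditor in this sense.

### 2.3 Black-Box Auditing Algorithm

Define the linearized objective $J$ by
$$
\phi(t)=\frac{\alpha}{\alpha-1}\big(e^{(\alpha-1)t}-1\big),\qquad \psi(t)=e^{\alpha t}-1,\qquad J(T)=Q\phi(T)-P\psi(T).
$$
With $s=\alpha-\frac12$, define the midpoint
$$
m(t,t')=\frac1s\log\frac{e^{st}+e^{st'}}2,
$$
and apply it to critics pointwise. It lies between its arguments, increases in each, and satisfies $m(t+b,t'+b)=m(t,t')+b$.

We say that a critic has *center* $b$ if its values lie in $[b-M,b+M]$. The midpoint of critics with centers $b,b'$ has center $m(b,b')$.

**Algorithm 1 (midpoint audit).** The input consists of critics $T_1,\dots,T_N$ bounded by $M$, and three independent batches. Each batch has $n\ge2$ samples from each distribution. Subscripts $1,2,3$ on empirical quantities indicate the batch. Put $T_0=0$, and let $i,j$ range over $\{0,\dots,N\}$.

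1. *Calibrate.* Set $b_i=\log\big(\widehat Q_1e^{(\alpha-1)T_i}/\widehat P_1e^{\alpha T_i}\big)$ and $S_i=T_i+b_i$, with center $b_i$.

2. *Aggregate.* Choose
$$\hat\imath\in\arg\max_i\widehat J_2(S_i),\qquad \hat\jmath\in\arg\max_j\big\{\widehat J_2(S_j)+2\widehat J_2(m(S_{\hat\imath},S_j))\big\}.$$
Set $\widehat T=m(S_{\hat\imath},S_{\hat\jmath})$ and $T^\circ=m(\widehat T,0)$.

3. *Certify.* Let $\ell=\log(32/\delta)$. For $T\in\{\widehat T,T^\circ\}$ with center $b$, compute
$$\underline J(T)=\widehat J_3(T)-\sum_{\chi\in\{\phi,\psi\}}\left(\hat\sigma_\chi\sqrt{\frac{2\ell}n}+\frac{7\ell\,[\chi(b+M)-\chi(b-M)]}{3(n-1)}\right).$$
Here $\hat\sigma_\phi^2$ and $\hat\sigma^2_\psi$ are the unbiased sample variances of $\phi(T)$ on the third $Q$-sample and of $\psi(T)$ on the third $P$-sample.

4. *Return*
$$\widehat D=\frac1{\alpha-1}\log\Big(1+(\alpha-1)\max\{0,\underline J(\widehat T),\underline J(T^\circ)\}\Big).$$

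## 3 Theoretical Results

We state the main theorem first. It is deduced in Section 3.4 from three results whose proofs are in the appendix.

**Theorem 3.1 (Exact sample complexities).** For all $\alpha>1$, $M\ge1$, $d\ge1$, $KL\ge1$, $0<\varepsilon\le1/512$ and $0<\delta\le1/4$,
$$
n_{\rm aud}\asymp e^{2\alpha M}\left(\min\Big\{\alpha,\frac1\varepsilon\Big\}\,\frac{d\log(\alpha KL/\varepsilon)}{\varepsilon}+\frac{\log(1/\delta)}{\varepsilon^2}\right), \tag{2}
$$
$$
n_{\rm est}\asymp e^{2\alpha M}\,\frac{d\log(2\alpha KL)+\log(1/\delta)}{\varepsilon^2}. \tag{3}
$$

When the dimension term dominates, auditing is cheaper than estimation by a factor $1/(\alpha\varepsilon)$, up to a logarithm. The advantage disappears once $\alpha\ge1/\varepsilon$.

An auditor that also guarantees $\widehat D\le D_\alpha^\Theta$ is an estimator, and so it is subject to (3). This covers the audit of [4], as well as any held-out lower confidence bound on the value of a critic chosen from the class. A DV audit must therefore leave the class in order to obtain the saving in (2).

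### 3.1 Fast Rényi-DP Certificates

**Theorem 3.2 (Finite-sample guarantee for the midpoint audit; see Appendix A.2).** Let $M>0$, let $P,Q$ be arbitrary, and put $D_*=\max_{0\le i\le N}W(T_i)$. For every $n\ge2$, Algorithm 1 satisfies $\Pr[\widehat D>D_\alpha]\le\delta/4$. If $n\ge C\alpha^2\Lambda\log(N/\delta)$, then with probability at least $1-\delta$,
$$
D_\alpha\ \ge\ \widehat D\ \ge\ D_*-C\left(\frac{\alpha\Lambda\log(N/\delta)}n+\sqrt{\frac{\min\{1,\alpha D_*\}\,\Lambda\log(1/\delta)}n}\right). \tag{4}
$$

The number of critics enters only the $1/n$ term. The other term adapts to small leakage, which gives the following test.

**Corollary 3.3 (Testing a claimed level).** Let $\rho\ge0$ and $0<\varepsilon\le1/\alpha$, and suppose
$$n\ge C\alpha\Lambda\left(\frac{\log N}\varepsilon+\frac{(\rho+\varepsilon)\log(1/\delta)}{\varepsilon^2}\right).$$
Rejecting when $\widehat D>\rho$ tests $D_\alpha\le\rho$ against $D_*\ge\rho+\varepsilon$ with both error probabilities at most $\delta$.

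*Proof.* The Type-I bound is immediate from Theorem 3.2. Its sample-size condition holds because $\alpha\le1/\varepsilon$. For large $C$, the two error terms in (4) are at most $\varepsilon/4$ and $\frac\varepsilon4\sqrt{D_*/(\rho+\varepsilon)}$. Under the alternative, (4) therefore gives
$$\widehat D\ge D_*\Big(1-\frac{\varepsilon}{4(\rho+\varepsilon)}\Big)-\frac\varepsilon4\ge\rho+\frac\varepsilon2.\qquad\square$$

### 3.2 Sharp Analysis of the DV Estimator

Let $\widehat W$ denote $W$ with $P,Q$ replaced by empirical measures of $n$ samples each.

**Theorem 3.4 (Confidence interval for the DV estimator; see Appendix A.3).** Suppose Assumption 2.1 holds, and let $\kappa=d\log(2+\alpha KL)+\log(1/\delta)$. If $n\ge C\Lambda\kappa$, then with probability at least $1-\delta$,
$$
\Big|\sup_\theta\widehat W(T_\theta)-D_\alpha^\Theta\Big|\le\sup_\theta\big|\widehat W(T_\theta)-W(T_\theta)\big|\le Ce^{\alpha M}\sqrt{\frac\kappa n}.
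$$

### 3.3 Minimax Lower Bounds

**Theorem 3.5 (Matching lower bounds; see Appendix A.4).** Under the conditions of Theorem 3.1:

(a) $n_{\rm aud}$ is at least $c$ times the right side of (2).

(b) $n_{\rm est}$ is at least $c$ times the right side of (3).

(c) Let $0<\rho\le1/(40\alpha)$, $\varepsilon\le(\alpha-1)\rho/512$ and $N\ge2$. There are $N$ critics bounded by $M$ for which every test of $D_\alpha\le\rho$ against $D_*\ge\rho+\varepsilon$, with both errors at most $\delta$, needs
$$n\ge c\Lambda\left(\frac{\log N}\varepsilon+\frac{(\alpha-1)\rho\log(1/\delta)}{\varepsilon^2}\right).$$

Part (b) concerns the single number $D_\alpha^\Theta$, so it also applies to the uniform estimation problem of [4]. Part (c) shows that, in its range, Corollary 3.3 is optimal up to a factor depending only on $\alpha$.

### 3.4 Proof of Theorem 3.1

The lower bounds are Theorem 3.5(a) and (b). The upper bound in (3) follows from Theorem 3.4. It remains to prove the upper bound in (2).

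If $\varepsilon>1/\alpha$, subtract $\varepsilon/2$ from an $(\varepsilon/2,\delta)$-estimator and apply (3).

If $\varepsilon\le1/\alpha$, take an $\varepsilon/(4\alpha L)$-net inside $\Theta$ with $N\le(1+8\alpha KL/\varepsilon)^d$ points. Its critics satisfy $D_*\ge D_\alpha^\Theta-\varepsilon/2$. Run Algorithm 1 on them with batch size
$$n\ge C\Lambda\left(\frac{\alpha\log(N/\delta)}\varepsilon+\frac{\log(1/\delta)}{\varepsilon^2}\right).$$
Since $\alpha\le1/\varepsilon$, Theorem 3.2 applies, and the error in (4) is at most $\varepsilon/2$. The same inequality gives $\alpha\log(1/\delta)/\varepsilon\le\log(1/\delta)/\varepsilon^2$. Hence the three batches need a number of samples of the order in (2). $\square$

## 4 Conclusion

Certifying the leakage that a critic class can detect is cheaper than estimating it. Up to logarithms, the dimension of the class costs $d/\varepsilon$ runs for the first task and $d/\varepsilon^2$ for the second. Both costs carry the factor $e^{2\alpha M}$.

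These results are statistical, and the lower bounds are worst-case over classes, as in [4]. Algorithm 1 uses $O(N)$ evaluations of empirical objectives, which is exponential in $d$ for a net. Heuristic training may replace its two maximizations without affecting validity, but we prove no power guarantee for that variant. We have not optimized the constants or evaluated the method experimentally.

## A Omitted Proofs

We use three known inequalities. Let $Z_1,\dots,Z_n$, with $n\ge2$, be i.i.d. with variance $\sigma^2$ and values in an interval of length $R$. Let $\bar Z$ be their mean and $\hat\sigma^2$ their unbiased sample variance. For $\ell>0$, each of the following holds with probability at least $1-2e^{-\ell}$:
$$|\bar Z-\mathbb EZ_1|\le\sigma\sqrt{2\ell/n}+R\ell/n, \tag{5}$$
$$\bar Z-\mathbb EZ_1\le\hat\sigma\sqrt{2\ell/n}+\frac{7R\ell}{3(n-1)}, \tag{6}$$
$$\hat\sigma\le\sigma+R\sqrt{2\ell/(n-1)}. \tag{7}$$
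The first is Bernstein's inequality. The other two are Theorems 4 and 10 of [23].

### A.1 Moments, Linearization and Curvature

**Lemma A.1 (Relative moments).** Let $\nu$ be a probability measure, let $T$ take values in an interval of length $2M$, and let $\gamma\in(0,1]$. Put $f=e^{\gamma\alpha T}/\nu e^{\gamma\alpha T}$ and $F=(f-1)/\gamma$. Then $\nu F=0$ and
$$f\le\Lambda^\gamma,\qquad\nu f^2\le\Lambda^\gamma,\qquad\sup F-\inf F\le\Lambda,\qquad\nu F^2\le\Lambda/4.$$

*Proof.* Let $a=\inf f\le1$, so that $a\le f\le a\Lambda^\gamma$. With $\nu f=1$, this gives the first two bounds. The third follows from $\Lambda^\gamma-1\le\gamma(\Lambda-1)$.

Integrating $(f-a)(a\Lambda^\gamma-f)\ge0$ gives
$$\nu f^2\le a(1+\Lambda^\gamma)-a^2\Lambda^\gamma\le\frac{(1+\Lambda^\gamma)^2}{4\Lambda^\gamma}=\cosh^2(\gamma\alpha M).$$
By convexity of $\sinh$ on $[0,\infty)$, it follows that $\nu F^2\le\sinh^2(\gamma\alpha M)/\gamma^2\le\sinh^2(\alpha M)\le\Lambda/4$. $\square$

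We always apply this lemma with $(\nu,\gamma)=(Q,1-1/\alpha)$ or $(P,1)$.

**Lemma A.2 (Linearization).** For bounded $T$, put
$$A(T)=Qe^{(\alpha-1)T},\quad B(T)=Pe^{\alpha T},\quad H(T)=e^{(\alpha-1)W(T)},\quad x(T)=\log\frac{B(T)}{A(T)}.$$
Then $A=He^{(\alpha-1)x}$, $B=He^{\alpha x}$, and
$$0\le\frac{H-1}{\alpha-1}-J(T)\le\frac\alpha2Hx^2e^{\alpha|x|}.$$
In particular, $1+(\alpha-1)J(T)\le e^{(\alpha-1)D_\alpha}$.

*Proof.* The two identities follow from $H=A^\alpha B^{1-\alpha}$. Substituting them into $J=\frac\alpha{\alpha-1}(A-1)-(B-1)$ gives
$$J=\frac{H-1}{\alpha-1}-H\,[\psi(x)-\phi(x)].$$
The function $\psi-\phi$ vanishes at $0$. Its derivative $\alpha(e^{\alpha x}-e^{(\alpha-1)x})$ has the sign of $x$ and absolute value at most $\alpha|x|e^{\alpha|x|}$. Integrating proves the two inequalities. The last claim follows from $W\le D_\alpha$. $\square$

Define the midpoint gains
$$\Delta_\phi(t,t')=\phi(m(t,t'))-\frac{\phi(t)+\phi(t')}2,\qquad\Delta_\psi(t,t')=\frac{\psi(t)+\psi(t')}2-\psi(m(t,t')).$$

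**Lemma A.3 (Curvature).** Let $H_*\ge1$, and put
$$I=\{t:|t|\le2\alpha M,\ e^{\alpha t}\le eH_*\Lambda\},\qquad G=256e\,\alpha H_*\Lambda.$$
For $t,t'\in I$ and $\chi\in\{\phi,\psi\}$,
$$(\chi(t)-\chi(t'))^2\le G\,\Delta_\chi(t,t')\qquad\text{and}\qquad|\chi(t)-\chi(t')|\le G.$$

*Proof.* We may assume $\tau=t-t'>0$. Write $\chi(t)=\frac\alpha r(e^{rt}-1)$, where $r=\alpha-1$ for $\phi$ and $r=\alpha$ for $\psi$. Put $E_r=\int_0^\tau e^{-ry}dy$.

As a function of $v=e^{st}$, the function $\chi$ has second derivative $\pm\frac\alpha{2s^2}v^{r/s-2}$. The sign is negative for $\phi$ and positive for $\psi$. Since $r/s<2$, the absolute value on $[e^{st'},e^{st}]$ is smallest at the right endpoint. The point $m(t,t')$ corresponds to the midpoint of this interval, so
$$\Delta_\chi(t,t')\ge\frac18\cdot\frac\alpha{2s^2}e^{(r-2s)t}(e^{st}-e^{st'})^2=\frac\alpha{16}e^{rt}E_s^2.$$
Also $\chi(t)-\chi(t')=\alpha e^{rt}E_r$. Therefore
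$$(\chi(t)-\chi(t'))^2\le16\alpha\,e^{rt}(E_r/E_s)^2\,\Delta_\chi(t,t').$$
For the first claim it suffices to show that $e^{rt}(E_r/E_s)^2\le16eH_*\Lambda$.

For $r=\alpha$, this follows from $E_\alpha\le E_s$ and $t\in I$.

For $r=\alpha-1$, we have $e^{rt}\le(eH_*\Lambda)^{1-1/\alpha}\le eH_*\Lambda e^{-2M}$. So it suffices to show that $E_r/E_s\le4e^M$. If $\alpha\ge2$, then $E_r/E_s\le s/r\le3/2$. If $\alpha<2$, then $\tau\le8M$. Chebyshev's integral inequality for the decreasing functions $e^{-ry}$ and $e^{-y/2}$ gives $E_s\ge E_rE_{1/2}/\tau$. Hence
$$\frac{E_r}{E_s}\le\frac{\tau/2}{1-e^{-\tau/2}}\le1+\frac\tau2\le1+4M\le4e^M.$$

Finally, $\chi$ is monotone and $m(t,t')\in[t',t]$, so $\Delta_\chi(t,t')\le|\chi(t)-\chi(t')|$. The first claim thus implies the second. $\square$

### A.2 Proof of Theorem 3.2

**Step 1: Validity.** Condition on the first two batches. For each $T\in\{\widehat T,T^\circ\}$, apply (6) to $\phi(T)$ under $Q$ and to $-\psi(T)$ under $P$. With probability at least $1-8e^{-\ell}=1-\delta/4$, both critics satisfy $\underline J(T)\le J(T)$. Lemma A.2 and $D_\alpha\ge0$ then give $\widehat D\le D_\alpha$.

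For the remaining steps, fix an index $*$ with $W(T_*)=D_*\ge0$, and put
$$H_*=e^{(\alpha-1)D_*},\qquad J_*=\frac{H_*-1}{\alpha-1}\le H_*D_*,\qquad u=\frac{\Lambda\log(N/\delta)}n.$$
By hypothesis, $\alpha^2u$ is below a sufficiently small universal constant. Let $I$ and $G$ be as in Lemma A.3.

**Step 2: Calibration.** Apply Lemma A.1, inequality (5) and a union bound to the first batch. With probability at least $1-\delta/4$, the empirical versions of all $A(T_i)$ and $B(T_i)$ have relative error at most $C\sqrt u$. We condition on such a batch from now on.

Since $x(S_i)=x(T_i)+b_i$, we obtain $|x(S_i)|\le C\sqrt u\le1/\alpha$. Also $H(S_i)=H(T_i)\le H_*$, with equality for $i=*$. Lemma A.2 gives
$$A(S_i),\,B(S_i)\le eH_*\quad\text{for all }i,\qquad J(S_*)\ge J_*-C\alpha H_*u. \tag{8}$$

By definition $|b_i|\le(2\alpha-1)M$. By (8), $e^{\alpha(b_i+M)}\le\Lambda B(S_i)\le eH_*\Lambda$. Thus $[b_i-M,b_i+M]\subset I$ for every $i$, including $i=0$, where $b_0=0$. Because $I$ is an interval, the same inclusion holds for the centers of all $m(S_i,S_j)$ and of $T^\circ$.

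**Step 3: Aggregation.** Write
$$\widehat\Delta_{ij}=\widehat Q_2\Delta_\phi(S_i,S_j)+\widehat P_2\Delta_\psi(S_i,S_j)=\widehat J_2(m(S_i,S_j))-\frac{\widehat J_2(S_i)+\widehat J_2(S_j)}2.$$
The index $\hat\jmath$ maximizes $\widehat J_2(S_j)+\widehat\Delta_{\hat\imath j}$. Comparing both $\hat\imath$ and $\hat\jmath$ with $*$ gives
$$2\widehat J_2(\widehat T)=\widehat J_2(S_{\hat\imath})+\big[\widehat J_2(S_{\hat\jmath})+\widehat\Delta_{\hat\imath\hat\jmath}\big]+\widehat\Delta_{\hat\imath\hat\jmath}\ge2\widehat J_2(S_*)+\widehat\Delta_{\hat\imath*}+\widehat\Delta_{\hat\imath\hat\jmath}. \tag{9}$$

Define
$$\xi_{ij}=\phi(m(S_i,S_j))-\phi(S_*),\qquad\zeta_{ij}=\psi(S_*)-\psi(m(S_i,S_j)).$$
By Lemma A.3, both are bounded by $G$ in absolute value. Monotonicity gives $|\xi_{ij}|\le|\phi(S_i)-\phi(S_j)|+|\phi(S_i)-\phi(S_*)|$. By the same lemma,
$$\xi_{ij}^2\le2G\,[\Delta_\phi(S_i,S_j)+\Delta_\phi(S_i,S_*)].$$
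The corresponding bound holds for $\zeta_{ij}$ with $\Delta_\psi$. Put $\lambda=1/(4G)$. At $(i,j)=(\hat\imath,\hat\jmath)$, inequality (9) now implies
$$\widehat Q_2(\xi_{ij}-\lambda\xi_{ij}^2)+\widehat P_2(\zeta_{ij}-\lambda\zeta_{ij}^2)\ge0. \tag{10}$$

For fixed $i,j$, the inequality $e^{y-y^2}\le1+y$ on $|y|\le1/2$ gives
$$Qe^{\lambda\xi_{ij}-\lambda^2\xi_{ij}^2}\le1+\lambda Q\xi_{ij}\le e^{\lambda Q\xi_{ij}}.$$
By independence and Markov's inequality, with probability at least $1-e^{-\ell'}$,
$$Q\xi_{ij}\ge\widehat Q_2(\xi_{ij}-\lambda\xi_{ij}^2)-\frac{\ell'}{\lambda n}.$$
The same holds for $\zeta_{ij}$ under $P$. Take $\ell'=\log(8(N+1)^2/\delta)$, so that all these bounds hold together with probability at least $1-\delta/4$. Then (10) gives
$$J(\widehat T)-J(S_*)=Q\xi_{\hat\imath\hat\jmath}+P\zeta_{\hat\imath\hat\jmath}\ge-8G\ell'/n.$$
Together with (8), this yields
$$J(\widehat T)\ge J_*-C\alpha H_*u. \tag{11}$$

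**Step 4: Variances of the two critics.** Let $\sigma^2(T)=\operatorname{Var}_Q\phi(T)+\operatorname{Var}_P\psi(T)$. Since $\widehat T\le\max\{S_{\hat\imath},S_{\hat\jmath}\}$, (8) gives $A(\widehat T),B(\widehat T)\le2eH_*$. By Lemma A.1,
$$\sigma^2(\widehat T)\le\tfrac14\Lambda\big(A(\widehat T)^2+B(\widehat T)^2\big)\le CH_*^2\Lambda. \tag{12}$$

Next put
$$\Delta=Q\Delta_\phi(\widehat T,0)+P\Delta_\psi(\widehat T,0)=J(T^\circ)-\tfrac12J(\widehat T).$$
The critic $T^\circ$ lies between $0$ and $\widehat T$, and $\phi(0)=\psi(0)=0$. Lemma A.3 therefore gives
$$\max\{\sigma^2(\widehat T),\sigma^2(T^\circ)\}\le Q[\phi(\widehat T)^2]+P[\psi(\widehat T)^2]\le G\Delta. \tag{13}$$

**Step 5: The certificate.** Condition on the first two batches. By Step 2 and Lemma A.3, each range $\chi(b+M)-\chi(b-M)$ in the algorithm is at most $G$. Apply (5) and (7), with $\ell+\log2$ in place of $\ell$, to the four functions from Step 1. With probability at least $1-\delta/4$, both critics satisfy
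$$\underline J(T)\ge J(T)-C\sigma(T)\sqrt{\ell/n}-CG\ell/n. \tag{14}$$
Note that $G\ell/n\le C\alpha H_*u$.

Suppose first that $\Delta\le J_*$. Then (12), (13) and $J_*\le H_*D_*$ give $\sigma^2(\widehat T)\le CH_*^2\Lambda\min\{1,\alpha D_*\}$. By (11) and (14),
$$\underline J(\widehat T)\ge J_*-H_*\eta,\qquad\text{where}\quad\eta=C\Big(\alpha u+\sqrt{\min\{1,\alpha D_*\}\Lambda\log(1/\delta)/n}\Big).$$

Suppose instead that $\Delta>J_*$. We use (13), (14) and the inequality $C\sqrt{G\Delta\ell/n}\le\Delta/2+C^2G\ell/(2n)$. With (11), they give
$$\underline J(T^\circ)\ge\tfrac12J(\widehat T)+\tfrac12\Delta-CG\ell/n\ge J_*-H_*\eta.$$

In both cases,
$$\widehat D\ge D_*+\frac1{\alpha-1}\log\big(1-(\alpha-1)\eta\big)\ge D_*-2\eta,$$
because $(\alpha-1)\eta\le C(\alpha^2u+\sqrt{\alpha^2u})\le1/2$. The failure probabilities in Steps 1, 2, 3 and 5 sum to at most $\delta$. $\square$

### A.3 Proof of Theorem 3.4

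We apply standard chaining to the normalized functions of Lemma A.1. Fix $(\nu,\gamma)=(Q,1-1/\alpha)$ or $(P,1)$, and let $f_\theta,F_\theta$ correspond to $T_\theta$.

**Step 1: Increments.** For $k\ge0$, take a net $\mathcal N_k\subset\Theta$ of radius $2^{-k}/(6\alpha L)$ with $|\mathcal N_k|\le N_k:=(1+12\cdot2^k\alpha KL)^d$. Let $\theta_k$ be a point of $\mathcal N_k$ nearest to $\theta$. For $k\ge1$,
$$|\log f_{\theta_k}-\log f_{\theta_{k-1}}|\le2\gamma\alpha L\|\theta_k-\theta_{k-1}\|\le\gamma2^{-k}.$$
Hence $|F_{\theta_k}-F_{\theta_{k-1}}|\le2^{1-k}f_{\theta_k}$. By Lemma A.1, this increment has mean zero, variance at most $4^{1-k}\Lambda$, and absolute value at most $2^{1-k}\Lambda$. As $\theta$ varies, there are at most $N_k^2$ such increments. At level $0$ there are at most $N_0$ functions $F_{\theta_0}$, each with variance and range at most $\Lambda$.

**Step 2: Union bound.** At level $k$, apply (5) with
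$$\ell_k=\log(2^{k+3}N_k^2/\delta)\le C(k+1)\kappa.$$
The total failure probability is at most $\delta/2$. Since $F_{\theta_k}\to F_\theta$ pointwise, summing over the levels gives
$$\sup_\theta|\hat\nu F_\theta|\le C\sum_{k\ge0}2^{-k}\left(\sqrt{\frac{\Lambda\ell_k}n}+\frac{\Lambda\ell_k}n\right)\le C\sqrt{\frac{\Lambda\kappa}n}\le\frac12.$$

**Step 3: Logarithms.** The error in the term of $W(T_\theta)$ that involves $\nu$ is
$$\gamma^{-1}\big|\log(1+\gamma\hat\nu F_\theta)\big|\le2|\hat\nu F_\theta|.$$
Adding the bounds for $Q$ and $P$ proves the uniform estimate. The bound for the suprema follows from it. $\square$

### A.4 Proof of Theorem 3.5

**Step 1: A base pair.** Fix an integer $k\ge1$ and $w\in(0,1/2]$. Let $\Sigma=\{-1,1\}^k$ and $\Omega=\{0\}\cup\Sigma\subset\mathbb R^k$, with coordinate functions $z_1,\dots,z_k$. Put
$$\mu=2M-1/\alpha\ge1,\qquad U_0=-M+\mu\mathbf 1_\Sigma.$$
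Let $P_0$ have mass $1-p$ at $0$ and mass $p$ spread uniformly over $\Sigma$, where $\frac p{1-p}=e^{-\alpha\mu}\frac w{1-w}$. Since $e^{\alpha\mu}=\Lambda/e\ge e$,
$$p\le2ew/\Lambda\le3w/4. \tag{15}$$

Let $Q\propto e^{U_0}P_0$. This $Q$ stays fixed, and we write $W_P$ for the objective of the pair $(P,Q)$. Then
$$\rho_w:=D_\alpha(Q\|P_0)=W_{P_0}(U_0).$$
The probability measure $\pi\propto e^{\alpha U_0}P_0\propto e^{(\alpha-1)U_0}Q$ has $\pi(\Sigma)=w$. For any probability measure $P=(1+h)P_0$ and any function $f$,
$$W_P(U_0+f)=\rho_w+\frac\alpha{\alpha-1}\log\pi e^{(\alpha-1)f}-\log\pi\big[(1+h)e^{\alpha f}\big]. \tag{16}$$

**Step 2: Perturbations and their values.** For $t\in(0,1]$, $a,a'\in(0,1/2]$ and $1\le j\le k$, define
$$U_j=U_0+\frac t\alpha z_j,\qquad P_j=(1-az_j)P_0,\qquad P'=\big(1-a'(\mathbf 1_\Sigma-p)\big)P_0.$$
The critics $U_0,\dots,U_k$ are bounded by $M$. Any two of them differ by at most $2t/\alpha$ in supremum norm.

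Let $g(y)=\log\pi e^{yz_j}=\log(1-w+w\cosh y)$. On $[0,1]$,
$$g'(y)\ge w\tanh y\ge wy/2,\qquad g''(y)\le w\cosh y\le2w.$$
With $\gamma=1-1/\alpha$, equation (16) gives
$$W_{P_0}(U_j)=\rho_w+\frac{g(\gamma t)}\gamma-g(t)=\rho_w-\int_0^t\big(g'(y)-g'(\gamma y)\big)dy\ge\rho_w-\frac{wt^2}\alpha, \tag{17}$$
$$W_{P_j}(U_j)-W_{P_0}(U_j)=-\log\big(1-ag'(t)\big)\ge\frac{awt}2, \tag{18}$$
$$W_{P'}(U_0)-\rho_w=-\log\big(1-a'(w-p)\big)\ge\frac{a'w}4. \tag{19}$$

**Step 3: Hardness of testing.** The $Q$-samples have the same law under all hypotheses, so they do not affect the divergences below. Since $P_0z_j=0$ and $P_0[z_iz_j]=p\mathbf 1\{i=j\}$,
$$\chi^2\Big(\frac1k\sum_{j=1}^kP_j^{\otimes n}\,\Big\|\,P_0^{\otimes n}\Big)=\frac{(1+pa^2)^n-1}k.$$
Suppose a test separates $P_0$ from all of $P_1,\dots,P_k$ with errors at most $1/4$. Then the total variation distance between the mixture and $P_0^{\otimes n}$ is at least $1/2$. This forces $\chi^2\ge1$, and so
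$$n\ge\frac{\log(k+1)}{pa^2}. \tag{20}$$

Suppose next that a test separates $P_0$ from a single $P$ with errors at most $\delta$. Data processing and $\mathrm{KL}\le\chi^2$ give
$$n\chi^2(P\|P_0)\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\frac14\log\frac1\delta. \tag{21}$$
Here $\chi^2(P_1\|P_0)=pa^2$ and $\chi^2(P'\|P_0)\le pa'^2$.

**Step 4: Parameterization.** Take a maximal $2t/(\alpha L)$-separated subset $\Theta$ of the ball of radius $K$. By comparing volumes,
$$|\Theta|\ge\big(\alpha KL/(2t)\big)^d. \tag{22}$$
By Step 2, every assignment of critics from $\{U_0,\dots,U_k\}$ to the points of $\Theta$ satisfies Assumption 2.1.

**Step 5: Auditing.** Suppose $\varepsilon\le w/256$. Use the critics $U_0,\dots,U_k$, with
$$t=\min\{1,\sqrt{\alpha\varepsilon/w}\},\qquad a=\frac{8\varepsilon}{wt},\qquad a'=\frac{8\varepsilon}w.$$
Then $a'\le a=8\max\{\varepsilon/w,\sqrt{\varepsilon/(\alpha w)}\}\le1/2$. We also have $wt^2/\alpha\le\varepsilon$ and $awt/2=4\varepsilon$.

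By (17)–(19), the best critic has value at least $\rho_w+2\varepsilon$ under each of $P_1,\dots,P_k,P'$. Under $P_0$, the true divergence is $\rho_w$. By (15), (20) and (21), any test of $P_0$ against these alternatives with errors at most $\delta$ needs
$$n\ge c\Lambda\left(\min\Big\{\alpha,\frac w\varepsilon\Big\}\frac{\log(k+1)}\varepsilon+\frac{w\log(1/\delta)}{\varepsilon^2}\right). \tag{23}$$
An $(\varepsilon,\delta)$-auditor gives such a test by rejecting when $\widehat D>\rho_w$.

Take $w=1/2$ and $k+1=|\Theta|$. Since $t\le\sqrt{2\alpha\varepsilon}$, $KL\ge1$ and $\varepsilon\le1/512$, inequality (22) gives
$$k+1\ge\Big(KL\sqrt{\alpha/(8\varepsilon)}\Big)^d\ge(\alpha KL/\varepsilon)^{d/4}.$$
Substituting into (23) proves (a).

**Step 6: Estimation.** Take $w=1/2$, $t=1/4$, $a=48\varepsilon$ and $k=|\Theta|\ge(2\alpha KL)^d$. This time use only the critics $U_1,\dots,U_k$.

Under $P_0$ they all have the same value, by the equality in (17). By (18), replacing $P_0$ with any $P_j$ raises $D_\alpha^\Theta$ by at least $3\varepsilon$. An $(\varepsilon,\delta)$-estimator therefore separates $P_0$ from $P_1,\dots,P_k$ with errors at most $\delta$. Since $pa^2\le C\varepsilon^2/\Lambda$, inequalities (20) and (21) prove (b).

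**Step 7: A prescribed level.** Let $\Gamma(r)=\log(1-p+pe^{r\mu})$. Direct calculation and Taylor's formula give
$$\rho_w=\frac{\Gamma(\alpha)-\alpha\Gamma(1)}{\alpha-1}=\int_0^\alpha\min\Big\{r,\frac{\alpha-r}{\alpha-1}\Big\}\Gamma''(r)\,dr.$$
Since $\Gamma(1)\ge0$ and $\Gamma(\alpha)=\log\frac{1-p}{1-w}\le2w$, we have $\rho_w\le2w/(\alpha-1)$.

For $w=1/2$, we have $\Gamma''(\alpha-y)=\mu^2/(4\cosh^2(\mu y/2))$. On $0\le y\le1/(2\mu)$ this is at least $\mu^2/5$, and the minimum in the integral is at least $y/\alpha$. Hence $\rho_{1/2}\ge1/(40\alpha)$.

By continuity, every $\rho\in(0,1/(40\alpha)]$ equals $\rho_w$ for some $w\in[(\alpha-1)\rho/2,\,1/2]$. The hypothesis of (c) then gives $\varepsilon\le w/256$. Inequality (23) with $k=N-1$ proves (c). $\square$

**Remark A.4.** Theorem 4.3 of [9] states that the empirical value of a fixed critic bounded by $M$, less a small margin, is a valid lower bound once $n$ is of order $\max\{e^{2(\alpha-1)M},e^{\alpha M}\}$. The pair of Step 1 with $w=1/2$ shows that this factor is too small for large $M$. At that sample size $np\to0$ as $M\to\infty$, so the $P_0$-sample misses $\Sigma$ with high probability. It then underestimates $P_0e^{\alpha U_0}$ by the factor $2(1-p)$. The $Q$-average remains accurate by Lemma A.1, so $\widehat W(U_0)$ exceeds the true divergence by about $\log2$.
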